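# When Do State-Varying Weights Pay? Sign Changes and Tangencies in Local Model Averaging for Functional-Coefficient Regressions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper asks whether the state-varying weights of forward-validation model averaging (FVMA) forecast better than constant weights, once the forecast error is averaged over states. We consider a fixed number of regressors, geometrically mixing data with all moments, an undersmoothing bandwidth, and a candidate set that contains the full model. The comparison is decided by the zeros of the coefficients that a candidate omits singly. When all zeros are transversal, we derive the limit law of the difference in forecast error. For nested candidates and a scalar state, each sign change contributes, in explicit units, an independent $N(8/3,4\pi^2)$ cost if the bandwidth is polynomially larger than $T^{-1/3}$, and the constant $8/3$ if it is polynomially smaller. With two or more state variables, such a sign change makes FVMA lose with probability tending to one, whether or not the candidates are nested. In the nested scalar case, a tangential zero of any finite order reverses the ranking. Pooling the criterion over nearby states removes the cost of sign changes and retains a gain at tangencies.

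KEY WORDS: Forward-validation; Functional-coefficient models; Hilbert transform; Model averaging; Varying weights

JEL Classification: C14, C52, C53.

## 1 Introduction

A predictor may raise a forecast in one state of the economy and lower it in another. Functional-coefficient regressions (Cai, Fan & Yao, 2000) are built for such effects. A smooth coefficient that takes both signs passes through zero, and near that state a smaller model fits as well as a larger one. This looks like the ideal occasion for model weights that move with the state.

Classical averaging methods use constant weights (Hansen, 2007; Hansen & Racine, 2012). Sun et al. (2021) let the weights depend on time. Sun, Hong & Cai (2023), hereafter SHC, let them depend on the state through a local leave-$h$-out forward-validation criterion. SHC show that, at a given state, the resulting FVMA weights are asymptotically optimal under misspecification and concentrate on correct models when there are any. Sun, Hong & Cai (2025) treat out-of-sample risk. Gao, He & Yang (2026) study input-dependent weights for pre-trained predictors and give an example in which they beat every constant combination.

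These results do not rank varying and constant weights when one candidate contains all the others, as it does in every nested list. The largest model then has the smallest approximation error at every state, so any advantage must come from estimation error. To our knowledge, the following question has not been asked. *Averaged over states, does FVMA forecast better than constant weights, and by how much?*

Write $n$ for the local sample size. There are three difficulties. First, the answer comes from layers of width $n^{-1/2}$ around the sign changes, which fixed-state limits do not see. Second, outside a layer the contribution decays like the reciprocal of the distance and is not absolutely integrable. Third, non-nested candidates affect the limit even though their weights tend to zero.

We answer the question for fixed dimension and undersmoothing, under the mixing, moment and smoothness conditions of Section 3. No candidate needs to be correctly specified.

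- For transversal zeros, Theorem 2 gives the limit law for any family of submodels, except at one boundary bandwidth rate. For nested candidates, a scalar state and a sign change in a singly omitted coefficient, FVMA beats constant weights with limiting probability below $0.34$.
- Theorem 3 shows that a broad class of rules based on a local $t$-ratio also pays a cost at sign changes.
- For nested candidates and a scalar state, Theorem 4 shows that FVMA wins if that coefficient has a multiple zero of finite order.
- Theorem 5 gives a modified criterion that has no cost at sign changes and still gains at multiple zeros.

Several ingredients are classical. The weight $\min(1,x^{-2})$ that appears below corresponds to the garrote of Breiman (1995), and Magnus (2002) compares such rules for one normal mean. Risk at a single local parameter is studied by Hjort & Claeskens (2003), Hansen (2014) and Liu (2015). Xu & Zhang (2024) study optimality when the true model is included. That shrinkage cannot gain under a flat prior goes back to Blyth (1951) and Brown (1971). Our starting point is that a sign change supplies such a prior, because the state sweeps the local parameter along the whole line. Integration across thin layers is familiar from level-set estimation (Mason & Polonik, 2009), and pooling follows the idea of block shrinkage (Cai, 1999).

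Section 2 describes the estimators, Section 3 states the results, Section 4 evaluates them in examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model and Its Implementation

### 2.1 Model Setup

Let $(U_t,X_t,Y_{t+h})$, $t=1,\dots,T$, be observations from a strictly stationary process, with $U_t\in\mathbb R^p$ and $X_t\in\mathbb R^q$. The integers $p,q,h$ are fixed. Forecasts are evaluated on a compact rectangle $\mathcal U$ lying in the interior of a compact rectangle $\mathcal O$. With $f$ the density of $U_t$, define on $\mathcal O$

$$H(u)=f(u)\,\mathbb E[X_tX_t'\mid U_t=u],\qquad \alpha(u)=H(u)^{-1}f(u)\,\mathbb E[X_tY_{t+h}\mid U_t=u],$$

$$e_t=Y_{t+h}-X_t'\alpha(U_t),\qquad \Omega(u)=f(u)\,\mathbb E[X_tX_t'e_t^2\mid U_t=u]\int k^2,$$

where $k$ is the kernel. Put $\Sigma=H^{-1}\Omega H^{-1}$ and $s_j=\Sigma_{jj}^{1/2}$. We write $\langle a,\tilde a\rangle_u=a'H(u)\tilde a$, with norm $\|\cdot\|_u$, and $|\cdot|$ for the Euclidean norm.

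Model $0$ uses all $q$ regressors. Model $m\in\{1,\dots,M\}$ omits the regressors in $J_m$, where the $J_m$ are distinct nonempty sets. Its local projection coefficient, padded with zeros, is $\alpha^{(m)*}(u)$, and $\delta_m=\alpha-\alpha^{(m)*}$.

### 2.2 Estimation Procedure

Let $l$ be the bandwidth, $n=Tl^p$ and $k_t=k((U_t-u)/l)$. The local constant estimator $\widehat\alpha^{(m)}(u)$ minimizes $\sum_tk_t(Y_{t+h}-X_t'a)^2$ subject to $a_{J_m}=0$. Write $\widehat\alpha=\widehat\alpha^{(0)}$ for the unrestricted estimator. The sandwich estimate $\widehat s_j$ is formed from

$$\widehat H=n^{-1}\sum_t k_tX_tX_t',\qquad \widehat\Omega=n^{-1}\sum_t k_t^2X_tX_t'\{Y_{t+h}-X_t'\widehat\alpha(u)\}^2 .$$

Weights on the submodels range over $\mathcal H=\{w\in\mathbb R_+^M:|w|_1\le1\}$, and $w_0=1-|w|_1$. The averaged estimator is $\widehat\alpha(u,w)=\sum_{m=0}^Mw_m\widehat\alpha^{(m)}(u)$. Thus $w=0$ is the full model.

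### 2.3 Selection of Local Weight

Let $\widehat\alpha_{[-t]}(u,w)$ be computed without observations $t-h+1,\dots,t$. The FVMA weight $\widehat w_u$ of SHC is any measurable minimizer over $\mathcal H$ of

$$\mathrm{FV}_T(u,w)=\sum_tk_t\{Y_{t+h}-X_t'\widehat\alpha_{[-t]}(u,w)\}^2 .$$

We assess a weight function $u\mapsto w_u$ by

$$D_T(w)=\int_{\mathcal U}\Big\{\|\widehat\alpha(u,w_u)-\alpha(u)\|_u^2-\|\widehat\alpha(u)-\alpha(u)\|_u^2\Big\}\,du .$$

This is its mean squared forecast error minus that of the full model, for an independent new observation, with errors counted when the state is in $\mathcal U$. Positive values favor the full model.

### 2.4 Extension to Pooled Weights

For $b>0$, let $\mathcal N(u)=\{u'\in\mathcal U:|u'-u|\le b\}$. The pooled weight $\bar w_u$ is any measurable minimizer over $\mathcal H$ of

$$\int_{\mathcal N(u)}\mathrm{FV}_T(u',w)\,du' .$$

This is again a quadratic program, and the candidate estimators are unchanged. The choice $b=\operatorname{diam}\mathcal U$ gives data-driven **constant weights**.

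## 3 Asymptotic Properties

**Condition (C.1).** The process is strongly mixing at a geometric rate, and $\sup_{u\in\mathcal O}\mathbb E[(|X_t|+|Y_{t+h}|)^i\mid U_t=u]<\infty$ for every $i$. For all $s\ge1$ and all cubes $B_1,B_2\subset\mathcal O$ of side $\varrho$, $\Pr(U_0\in B_1,U_s\in B_2)\le C\varrho^{p+1}$.

**Condition (C.2).** On $\mathcal O$, the density $f$ and the conditional moments of $(X_t,Y_{t+h})$ of order at most four are $C^3$, and $H$ and $\Omega$ are positive definite.

**Condition (C.3).** The kernel is an even Lipschitz probability density supported in the unit ball. The bandwidth is $l=l_0T^{-\beta}$, with $l_0>0$ and $1/(p+4)<\beta<1/p$.

**Condition (C.4).** At each $u\in\mathcal U$, the gradients of those $\alpha_j$ that vanish at $u$ are linearly independent. Each zero set meets $\partial\mathcal U$ in a set of surface measure zero.

**Remark 1.** Lagged responses, heteroskedasticity and serially correlated errors are allowed. For $p=1$, surface measure is counting measure, and (C.4) says that zeros are simple, interior and not shared. For smooth $\alpha$, Sard's theorem shows that $\alpha+a$ satisfies (C.4) for almost every constant vector $a$.

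Let $\mathcal J$ be the set of regressors $j$ such that some candidate $m(j)$ omits $j$ alone. For $j\in\mathcal J$, put $\mathcal Z_j=\{z\in\mathcal U:\alpha_j(z)=0\}$ and

$$v_j=\frac{s_jH^{-1}\mathbf e_j}{(H^{-1})_{jj}},\qquad \tau_j=\|v_j\|_u^2=\frac{s_j^2}{(H^{-1})_{jj}},$$

where $\mathbf e_j$ is the $j$th unit vector.

Call $z\in\mathcal Z_j$ *regular* if $\alpha_{J_m}(z)\ne0$ for all $m\ne m(j)$. Under (C.4), almost every zero is regular. At a regular zero, let $\mathcal C$ be the convex cone generated by $\{\delta_m(z):m\ne m(j)\}$. Let $v_\pm$ be the point of $\pm v_j+\mathcal C$ with least norm $\|\cdot\|_z$, and set

$$\lambda_\pm=\|v_\pm\|_z^2/\tau_j\in(0,1].$$

Call the zero *balanced* if $\lambda_+=\lambda_-=1$, that is, if $v_j$ is orthogonal to $\mathcal C$. Since $\langle v_j,a\rangle_z=\tau_ja_j/s_j$, this holds whenever the candidates are nested or $H(z)$ is diagonal.

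**Theorem 1 (Weights near a Zero).** *Assume (C.1)–(C.3). Let $z\in\mathcal Z_j$ be regular, and let $u_T\to z$ in $\mathcal U$ with $\sqrt n\,\alpha_j(u_T)$ bounded. Put $x=\sqrt n\,\widehat\alpha_j(u_T)/s_j(u_T)$, and let $\pm$ be its sign. Then the FVMA weight on model $m(j)$ at $u_T$ is*

$$\min\{1,(\lambda_\pm x^2)^{-1}\}+o_p(1),$$

*and the weights on the other submodels are $O_p(n^{-1/2})$.*

Under (C.4), define the unit of cost at $z\in\mathcal Z_j$ by

$$\kappa(z)=\frac{\tau_j(z)\,s_j(z)}{|\nabla\alpha_j(z)|}.$$

We write $\int_{\mathcal Z}\cdot\,dS$ for the sum over $j\in\mathcal J$ of the surface integrals over $\mathcal Z_j$. For $p=1$ this is a finite sum $\sum_z$, and a dot denotes differentiation in $u$.

**Theorem 2 (Cost of Sign Changes).** *Assume (C.1)–(C.4).*

*(i) If $p\ge2$, or if $p=1$ and $\beta>1/3$, then*

$$n^{3/2}D_T(\widehat w)\xrightarrow{p}\frac43\int_{\mathcal Z}\kappa\,\big(\lambda_+^{-1/2}+\lambda_-^{-1/2}\big)\,dS\ \ge\ \frac83\int_{\mathcal Z}\kappa\,dS .$$

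*(ii) If $p=1$, $\beta<1/3$ and all zeros are balanced, then*

$$n^{3/2}D_T(\widehat w)\xrightarrow{d}N\Big(\frac83\sum_z\kappa(z),\ 4\pi^2\sum_z\kappa(z)^2\Big).$$

*(iii) If $p=1$, $\beta<1/3$ and some zero is not balanced, then*

$$\frac{n^{3/2}D_T(\widehat w)}{\log(Tl^3)}\xrightarrow{d}N(0,V),\qquad V=\sum_z\frac{s_j^2}{\dot\alpha_j^2}\,\bar v'\Omega\bar v>0,\qquad \bar v=\frac{v_+}{\lambda_+}+\frac{v_-}{\lambda_-}.$$

**Remark 2.** By Theorem 5(i) below, the same limits hold when FVMA is compared with data-driven constant weights. Suppose some $\alpha_j$ with $j\in\mathcal J$ changes sign. The limiting probability that FVMA wins is $0$ in case (i) and $1/2$ in case (iii). In case (ii) it is

$$\Phi\Big(-\frac4{3\pi}\,\frac{\sum_z\kappa}{(\sum_z\kappa^2)^{1/2}}\Big)\le\Phi\Big(-\frac4{3\pi}\Big)<0.34 .$$

This bound does not depend on the kernel, the horizon or the serial dependence. The factor $\pi$ comes from a Hilbert transform of the estimation error.

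**Remark 3.** At the rate $\beta=1/5$, smoothing bias enters at the same order. Part (ii) then holds with the same variance and a mean shifted by a constant proportional to $l_0^{5/2}$, given at the end of its proof. We make no claim about the sign of that shift.

The cost is not peculiar to forward-validation. Fix $j\in\mathcal J$. Let $w^\omega$ put weight $\omega(\sqrt n\,\widehat\alpha_j/\widehat s_j)$ on model $m(j)$ and the rest on the full model.

**Theorem 3 (Other Local Rules).** *Assume (C.1)–(C.4). Let $\omega:\mathbb R\to[0,1]$ be Borel, even and almost everywhere continuous, with $\omega(x)=c_\omega x^{-2}+O(|x|^{-3})$ as $|x|\to\infty$. Put $I_\omega=\int x^2\omega(x)^2dx$. If $p\ge2$, or if $p=1$ and $\beta>1/3$, then*

$$n^{3/2}D_T(w^\omega)\xrightarrow{p}I_\omega\int_{\mathcal Z_j}\kappa\,dS .$$

*If $p=1$ and $\beta<1/3$, then*

$$n^{3/2}D_T(w^\omega)\xrightarrow{d}N\Big(I_\omega\sum_{z\in\mathcal Z_j}\kappa,\ 4\pi^2c_\omega^2\sum_{z\in\mathcal Z_j}\kappa^2\Big).$$

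Since $I_\omega>0$ unless $\omega=0$ almost everywhere, no tuning within this class removes the cost. The picture changes when a coefficient is tangent to zero.

**Condition (C.5).** The state is scalar, $\{q\}=J_1\subset J_2\subset\dots\subset J_M$, and $\alpha_{J_m}$ never vanishes on $\mathcal U$ for $m\ge2$. The function $\alpha_q$ has finitely many zeros in $\mathcal U$, all interior. At each of them $\alpha_q(u)\sim a_z(u-z)^{\nu_z}$, with $a_z\ne0$ and $\nu_z$ a positive integer. Finally, $\nu=\max_z\nu_z\ge2$.

Let $N$ be standard normal. Put $R(x)=x^2-2$ for $|x|\le1$ and $R(x)=3x^{-2}$ otherwise, and define

$$\Xi=\sum_{z:\,\nu_z=\nu}\tau_q(z)\Big(\frac{s_q(z)}{|a_z|}\Big)^{1/\nu},\qquad K_\nu=\int_{\mathbb R}\mathbb E\,R(t^\nu+N)\,dt .$$

**Theorem 4 (Gain at Tangencies).** *Under (C.1)–(C.3) and (C.5),*

$$n^{1+1/(2\nu)}D_T(\widehat w)\xrightarrow{p}K_\nu\,\Xi ,$$

*and $K_\nu<0$ for every integer $\nu\ge2$.*

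One multiple zero therefore outweighs any finite number of simple ones.

**Theorem 5 (Constant and Pooled Weights).** *Assume (C.1)–(C.3).*

*(i) If $b=\operatorname{diam}\mathcal U$ and either (C.4) or (C.5) holds, then $n^{3/2}D_T(\bar w)\xrightarrow{p}0$.*

*(ii) If (C.4) holds and $b=T^{-\beta'}$ with $0<\beta'<\min\{\beta,(1-p\beta)/2\}$, then $n^{3/2}D_T(\bar w)\xrightarrow{p}0$.*

*(iii) If (C.5) holds and $b=T^{-\beta'}$ with $(1-\beta)/4<\beta'<\min\{\beta,(1-\beta)/2\}$, then*

$$n^{1+1/(2\nu)}D_T(\bar w)\xrightarrow{p}-\frac{\pi}{\nu\sin\{\pi/(2\nu)\}}\,\Xi .$$

**Remark 4.** The range in (iii) is nonempty for every $\beta\in(1/5,1)$ and lies inside the range in (ii). One radius thus serves both cases, without knowledge of the zeros. The proof shows that near a zero of order $\nu$ the pooled weight converges to the nonrandom weight that minimizes the limiting risk.

## 4 Examples

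The following are evaluations of the limits, not simulations.

**Example 1.** The constants in Theorem 3 for four familiar rules are as follows.

| Rule | $\omega(x)$ | $I_\omega$ | $c_\omega$ |
|---|---|---|---|
| Smoothed AIC | $(1+e^{x^2/2-1})^{-1}$ | $\approx1.38$ | $0$ |
| AIC selection | $1\{x^2\le2\}$ | $4\sqrt2/3\approx1.89$ | $0$ |
| FVMA profile | $\min(1,x^{-2})$ | $8/3\approx2.67$ | $1$ |
| Pretest at 5% | $1\{x^2\le1.96^2\}$ | $\approx5.02$ | $0$ |

At a sign change, FVMA has a larger limiting mean cost than local AIC selection.

**Example 2.** Take two regressors with local correlation $\rho$, and let the submodels omit one regressor each. At a zero of either coefficient, $\{\lambda_+,\lambda_-\}=\{1,1-\rho^2\}$. The cost in Theorem 2(i) is $\frac43\{1+(1-\rho^2)^{-1/2}\}$ per unit of $\kappa$.

**Example 3.** At a double zero, $K_2\approx-0.19$, whereas the pooled constant is $-\pi/\sqrt2\approx-2.22$. Pooling multiplies the gain by more than ten.

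## 5 Conclusion

When the candidate set contains the full model, the value of state-varying weights depends on how the coefficients meet zero. Under our conditions, sign changes never give FVMA better than even limiting odds against constant weights. In the nested scalar case, tangencies make it win. Pooling the criterion avoids the cost of the former and keeps a gain from the latter.

We have not treated a diverging number of regressors, coefficients that vanish on an open set, or the rate $\beta=1/3$ for a scalar state in Theorems 2 and 3.

## Appendix

Throughout, $T$ is large, $C$ is a constant free of $T$ and $u$, and $B=\lceil\log^2T\rceil$. Put $\xi_t=X_te_t1\{U_t\in\mathcal O\}$ and

$$Z_T(u)=n^{-1/2}H(u)^{-1}\sum_tk_t\xi_t,\qquad \widehat Z=\sqrt n(\widehat\alpha-\alpha),\qquad \widehat\delta_m=\widehat\alpha-\widehat\alpha^{(m)},$$

$$y(u,w)=\sqrt n\sum_{m\ge1}w_m\widehat\delta_m(u),\qquad d(u)=\min_{m\ge1}|\alpha_{J_m}(u)|,\qquad r=\sqrt n\,d .$$

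For the index $j$ under discussion, let $\theta_T=\sqrt n\,\alpha_j/s_j$. Expanding the square gives

$$nD_T(w)=\int_{\mathcal U}F_T\,du,\qquad F_T(u)=\|y(u,w_u)\|_u^2-2\langle\widehat Z(u),y(u,w_u)\rangle_u. \tag{A.1}$$

Let $H_m^-$ be the inverse of the block of $H$ retained by model $m$, padded with zeros, so that $H_0^-=H^{-1}$. Then $Q_m(H)=I-H_m^-H$ is an $H$-orthogonal projection with null space $\{a:a_{J_m}=0\}$, and it preserves the coordinates in $J_m$. We have

$$\delta_m=Q_m(H)\alpha,\qquad \widehat\delta_m=Q_m(\widehat H)\widehat\alpha,\qquad Q_{m(j)}(H)a=(a_j/s_j)v_j .$$

When $\widehat H$ is close to $H$, it follows that

$$|\widehat\delta_m-\delta_m|\le C\big(|\widehat H-H|\,|\alpha_{J_m}|+n^{-1/2}|\widehat Z|\big). \tag{A.2}$$

Finally, if $t^*$ minimizes $G(t)=\|Lt\|^2-2c't$ over a convex set, where $L$ is linear, the first-order condition gives

$$G(t)-G(t^*)\ge\|L(t-t^*)\|^2\quad\text{on that set}. \tag{A.3}$$

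**Lemma 1.** *Assume (C.1). Let $\zeta_t$ be a centered function of observations $t-h,\dots,t$. The function may depend on $T$ but not on $t$, and each moment of $\zeta_0$ is at most polynomial in $T$. Put $\gamma_s=\mathbb E\zeta_0\zeta_s$.*

*(a) For each integer $i\ge1$,*

$$\Big\|\sum_{t\le T}\zeta_t\Big\|_{L^{2i}}\le C_i\Big\{\Big(T\sum_{0\le s<B}|\gamma_s|\Big)^{1/2}+BT^{1/(2i)}\|\zeta_0\|_{L^{2i}}+T^{-1}\Big\}.$$

*(b) If $T\gamma_0\to\sigma^2$ and $T\sup_{s\ge1}|\gamma_s|+T\mathbb E\zeta_0^4=O(T^{-\epsilon})$ for some $\epsilon>0$, then $\sum_{t\le T}\zeta_t\xrightarrow{d}N(0,\sigma^2)$.*

*Proof.* The mixing coefficient at lag $B-h$ decays faster than every power of $T$.

For (a), cut the sum into blocks of length $B$ and treat odd and even blocks separately. By Davydov's covariance inequality, each mixed moment of order $2i$ of the block sums differs from that of independent copies by less than any power of $T$. There are only polynomially many such moments. Rosenthal's inequality for the independent copies gives the bound.

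For (b), alternate blocks of length $B^2$ with gaps of length $B$. The sum over the gaps has variance $O(1/B)$. The characteristic function of the sum over blocks factorizes up to $o(1)$, by the Volkonskii–Rozanov inequality. The block variances sum to $\sigma^2+o(1)$, and their fourth moments sum to $O(TB^6\mathbb E\zeta_0^4)=o(1)$. Lyapunov's theorem applies. □

**Lemma 2.** *Assume (C.1)–(C.3).*

*(a) Every moment of $Z_T(u)$ is bounded uniformly in $u$ and $T$, and $\sup_u|Z_T(u)|=O_p(T^\eta)$ for every $\eta>0$. If $u_T\to z$, then $Z_T(u_T)\xrightarrow{d}N(0,\Sigma(z))$. Along two such sequences that stay more than $2l$ apart, the convergence is joint, with independent limits.*

*(b) There are $\epsilon>0$ and events $\mathcal E_T$ with $\Pr(\mathcal E_T)\to1$ on which, for all $u\in\mathcal U$, $w\in\mathcal H$ and $j$,*

$$|\widehat H-H|+|\widehat Z-Z_T|+|\widehat s_j-s_j|\le T^{-\epsilon},$$

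$$\big|\mathrm{FV}_T(u,w)-\mathrm{FV}_T(u,0)-\|y(u,w)\|_u^2+2c(u)'w\big|\le T^{-\epsilon}\big\{|y(u,w)|^2+|w|_1\big\}. \tag{A.4}$$

*Here $c$ is nonrandom and Lipschitz, and $c_{m(j)}=\tau_j$ on $\mathcal Z_j$.*

*Proof.* (a) Take for $\zeta_t$ a linear combination of the coordinates of $n^{-1/2}k_t\xi_t$ at one or two centers. Hölder's inequality and (C.1) give $T|\gamma_s|\le Cl^{1/2}$ for $s\ge1$. Also $T\mathbb E\zeta_0^{2i}\le C_in^{1-i}$. Kernels whose centers are more than $2l$ apart have disjoint supports. Lemma 1 now gives the moment bounds and the limits.

The kernel sum is Lipschitz in $u$ with constant $O_p(T^C)$. Markov's inequality on a polynomially fine grid gives the supremum bound.

(b) Write $O_*(a_T)$ for a quantity that is $O_p(T^\eta a_T)$ for every $\eta>0$, uniformly in $u$ and in those $t$ with $k_t>0$. Put $\varepsilon_T=l+n^{-1/2}$. By (C.1), $X_t$ and $Y_{t+h}$ are $O_*(1)$.

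Lemma 1(a) and the same grid give the following. For $i=1,2$ and any monomial $P_t$ of degree at most four in $(X_t,Y_{t+h})$,

$$n^{-1}\sum_tk_t^iP_t=f(u)\,\mathbb E[P_t\mid U_t=u]\int k^i+O_*(\varepsilon_T),$$

and $n^{-1}\sum_tk_tk_{t-s}=O_*(\varepsilon_T)$ for $1\le s<h$. Hence $\widehat H-H$, $\widehat\alpha^{(m)}-\alpha^{(m)*}$ and $\widehat s_j-s_j$ are $O_*(\varepsilon_T)$. Next,

$$\widehat H\widehat Z=n^{-1/2}\sum_tk_t\xi_t+n^{-1/2}\sum_tk_tX_tX_t'\{\alpha(U_t)-\alpha(u)\}.$$

The last term has mean $O(\sqrt n\,l^2)$ and centered part $O_*(l)$. By (C.3), both are bounded by negative powers of $T$. This proves the first inequality.

Let $\widehat e^{\,m}_t=Y_{t+h}-X_t'\widehat\alpha^{(m)}(u)$, and write the validation residual of model $m$ as $\widehat e^{\,m}_t+\rho^m_t$. The normal equations give

$$\rho_t^m=n^{-1}X_t'(\widehat H_{[-t]})_m^-\sum_{t-h<s\le t}k_sX_s\widehat e^{\,m}_s=O_*(n^{-1}),$$

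where $\widehat H_{[-t]}=\widehat H+O_*(n^{-1})$ omits the deleted observations.

Use the inner product $(a,\tilde a)=\sum_tk_ta_t\tilde a_t$, and let $X$ be the design matrix. The validation residual of the average is

$$\widehat e^{\,0}+\rho^0+\sum_{m\ge1}w_m(X\widehat\delta_m+\rho^m-\rho^0).$$

The vector $\widehat e^{\,0}$ is orthogonal to the columns of $X$, and $(\rho^m,\rho^m)=O_*(n^{-1})$. Therefore

$$\mathrm{FV}_T(u,w)-\mathrm{FV}_T(u,0)=y'\widehat Hy-2\widehat c\,'w+O_*(n^{-1/2})(|y|^2+|w|_1),$$

with $\widehat c_m=(\widehat e^{\,0},\rho^0-\rho^m)-(\rho^0,X\widehat\delta_m)$.

Insert the formula for $\rho_t^m$. The terms with $s\ne t$ contribute $O_*(\varepsilon_T)$. Those with $s=t$ give $\widehat c_m=c_m+O_*(\varepsilon_T)$, where

$$c_m=\operatorname{tr}\{(H^{-1}-H_m^-)\Omega\}-f\,\mathbb E\big[X_t'(H^{-1}+H_m^-)X_t\,e_tX_t'\delta_m\mid U_t=u\big]\int k^2 .$$

This function is Lipschitz by (C.2). For $m=m(j)$ we have $H^{-1}-H_m^-=H^{-1}\mathbf e_j\mathbf e_j'H^{-1}/(H^{-1})_{jj}$, and $\delta_m=0$ on $\mathcal Z_j$. So $c_m=\tau_j$ there. □

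From now on we work on $\mathcal E_T$. When moments are taken, estimated quantities are set to zero off $\mathcal E_T$.

**Lemma 3.** *If the eigenvalues of $H$ lie in a fixed compact subset of $(0,\infty)$, then for all $a\in\mathbb R^q$ and $t\in\mathbb R_+^M$,*

$$C^{-1}\sum_mt_m|a_{J_m}|\le\Big|\sum_mt_mQ_m(H)a\Big|\le C\sum_mt_m|a_{J_m}| .$$

*Proof.* Only the lower bound needs an argument. Relabel the coordinates so that $|a_1|\ge\dots\ge|a_q|$. Put $y=\sum_mt_mQ_ma$ and $\pi_i=|a_i|\sum_{m:\min J_m=i}t_m$. Let $a^i$ be $a$ with its first $i-1$ coordinates set to zero.

If $\min J_m\ge i$, then $Q_ma=Q_ma^i$, so $(a^i)'HQ_ma=(Q_ma)'HQ_ma\ge|a_{J_m}|^2/C$. Since $|a^i|\le\sqrt q\,|a_i|$,

$$C|a_i|\,|y|\ge(a^i)'Hy\ge C^{-1}|a_i|\pi_i-C|a_i|\sum_{i'<i}\pi_{i'} .$$

Induction on $i$ gives $\pi_i\le C|y|$. Finally, $\sum_mt_m|a_{J_m}|\le\sqrt q\sum_i\pi_i$. □

Write $\widehat y(u)=y(u,\widehat w_u)$. Comparing $\widehat w_u$ with $0$ in (A.4) gives $|\widehat y|^2\le C|\widehat w_u|_1$. Lemma 3 gives $|\widehat w_u|_1(r-|\widehat Z|)_+\le C|\widehat y|$. Hence

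$$|\widehat y|\le C\min\Big\{1,\frac{1+|Z_T|}{1+r}\Big\}. \tag{A.5}$$

Where $d(u)>0$, put $G_u(t)=\|\sum_mt_m\delta_m(u)\|_u^2-2c(u)'t$. By Lemma 3, $G_u$ has a minimizer $t^*$ on $\mathbb R_+^M$, and $\sum_mt_m^*|\alpha_{J_m}|\le C/d$. By (A.3), the vector

$$g(u)=\sum_mt^*_m\delta_m(u)$$

is unique and continuous in $u$. It satisfies $|g|\le C/d$.

**Lemma 4.** *Under (C.1)–(C.3), there is $A_0$ such that, wherever $r\ge A_0$,*

$$|\widehat y-n^{-1/2}g|\le C\big\{T^{-\epsilon/2}r^{-1}+(1+|Z_T|)^2r^{-3/2}\big\}.$$

*Proof.* Fix a small $\eta_0>0$. If $|\widehat Z|>\eta_0r$, the claim holds because the left side is bounded.

Otherwise put $\eta=T^{-\epsilon}+|\widehat Z|/r$. By (A.2), $|\widehat\delta_m-\delta_m|\le C\eta|\alpha_{J_m}|$. Lemma 3 and (A.4) give, for $t/n\in\mathcal H$,

$$n\{\mathrm{FV}_T(u,t/n)-\mathrm{FV}_T(u,0)\}=G_u(t)+O(\eta)\Big\{\Big|\sum_mt_m\delta_m\Big|^2+|t|_1\Big\}.$$

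At $\widehat t=n\widehat w_u$ the left side is nonpositive. By Lemma 3, the last expression in braces is then at most $C/d^2$. The same bound holds at $t^*$, and $t^*/n\in\mathcal H$ when $A_0$ is large.

Thus $G_u(\widehat t\,)-G_u(t^*)\le C\eta/d^2$. By (A.3), $|\sum_m\widehat t_m\delta_m-g|\le C\sqrt\eta/d$. Replacing $\delta_m$ by $\widehat\delta_m$ adds at most $C\eta/d$. Divide by $\sqrt n$. □

**Lemma 5.** *Assume (C.1)–(C.3). Let $\mu_T$ be measures on $\mathcal U$ whose images under $u\mapsto(u,\theta_T(u))$ converge weakly to a finite measure $\mu$, and suppose that $(\mu_T\times\mu_T)\{|u-u'|\le2l\}\to0$. Let $W_T(u)$ be jointly measurable, with uniformly bounded fourth moments on the support of $\mu_T$.*

*Suppose that, for $\mu$-almost every $(z,\theta)$, there is an almost everywhere continuous function $\Psi_{z,\theta}$ such that $W_T(u_T)-\Psi_{z,\theta}(Z_T(u_T))\xrightarrow{p}0$ whenever $(u_T,\theta_T(u_T))\to(z,\theta)$. Then*

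$$\int W_T\,d\mu_T\xrightarrow{p}\int\mathbb E\Psi_{z,\theta}(N_z)\,d\mu,\qquad N_z\sim N(0,\Sigma(z)).$$

*Proof.* By Lemma 2(a) and uniform integrability, $\mathbb EW_T(u_T)\to\mathbb E\Psi_{z,\theta}(N_z)$ along each such sequence. Along any two such sequences,

$$\operatorname{cov}\{W_T(u_T),W_T(u_T')\}\,1\{|u_T-u_T'|>2l\}\to0 .$$

These means and covariances are bounded. By the extended continuous mapping theorem, the mean of the integral converges to the stated limit and its variance tends to zero. □

**Proof of Theorem 1.** Apply Lemma 3 to $a=\alpha(z)\pm\eta s_j\mathbf e_j$ with $t_{m(j)}=1/\eta$, and let $\eta\downarrow0$. This gives $|v_\pm|\ge s_j/C$. So $\lambda_\pm$ is bounded away from zero, uniformly over regular zeros.

Write $w_\circ=w_{m(j)}$, and put $\sigma_m=\sqrt n\,w_m$ for the other submodels. By (A.5), Lemma 3 and regularity, $\widehat\sigma$ is bounded with probability tending to one. Also $x=O_p(1)$. Uniformly for bounded $\sigma$, (A.4) shows that $\mathrm{FV}_T(u_T,w)-\mathrm{FV}_T(u_T,0)$ equals

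$$\Big\|w_\circ xv_j+\sum_{m\ne m(j)}\sigma_m\delta_m(z)\Big\|_z^2-2\tau_jw_\circ+o_p(1).$$

Minimizing the quadratic over $\sigma\ge0$ leaves $\tau_j(\lambda_\pm x^2w_\circ^2-2w_\circ)$. On $[0,1]$ this is least at $w_\circ^*=\min\{1,(\lambda_\pm x^2)^{-1}\}$, and it exceeds its minimum by at least $\tau_j(w_\circ-w_\circ^*)^2$.

The corresponding $\sigma^*$ is bounded, so the minimizer becomes feasible after multiplication by $1-O(n^{-1/2})$. The FVMA weights therefore minimize the quadratic up to $o_p(1)$, which proves the theorem. By (A.3) we also obtain

$$\widehat y(u_T)-y_z(x)\xrightarrow{p}0,\qquad y_z(x)=|x|\min\{1,(\lambda_\pm x^2)^{-1}\}\,v_\pm . \tag{A.6}$$

□

**Proof of Theorem 2.**

*Step 1: away from the zeros.* By (C.4), the implicit function theorem and compactness,

$$\operatorname{vol}\{u\in\mathcal U:|u-u_0|\le\varrho,\ d(u)\le t\}\le Ct\varrho^{p-1}. \tag{A.7}$$

Similarly, the set on which two given coefficients are both at most $t$ in absolute value has volume $O(t^2)$.

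Fix $A\ge A_0$ and let $\mathcal I=\{u\in\mathcal U:r\le A\}$. Off $\mathcal I$, Lemma 4 and (A.5) give

$$\big|F_T+2n^{-1/2}\langle Z_T,g\rangle_u\big|\le C(1+|Z_T|)^3\big(T^{-\epsilon/2}r^{-1}+r^{-3/2}\big).$$

By (A.7), $\sqrt n\int_{r>A}r^{-1}du\le C\log n$ and $\sqrt n\int_{r>A}r^{-3/2}du\le CA^{-1/2}$. Put $\Lambda(\psi)=\int_{\mathcal U}\langle Z_T,\psi\rangle_u\,du$ and $g_A=g1\{r>A\}$. Then

$$n^{3/2}D_T(\widehat w)=\sqrt n\int_{\mathcal I}F_T\,du-2\Lambda(g_A)+\mathrm{Rem},\qquad \limsup_T\mathbb E\big[|\mathrm{Rem}|1_{\mathcal E_T}\big]\le CA^{-1/2}. \tag{A.8}$$

For nonrandom $\psi$,

$$\Lambda(\psi)=n^{-1/2}\sum_t\phi(U_t)'\xi_t,\qquad \phi(u_0)=\int_{\mathcal U}k\Big(\frac{u_0-u}l\Big)\psi(u)\,du .$$

All the functions $\psi$ used below have $\int|\psi|=O(\log T)$. Since $\int|\phi|^2\le\sup|\phi|\cdot l^p\int|\psi|$, Lemma 1(a) gives

$$\mathbb E\Lambda(\psi)^2\le CB^2\Big(\int|\psi|\Big)\sup_{u_0}\int_{|u-u_0|\le l}|\psi|\,du+CT^{-2}. \tag{A.9}$$

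*Step 2: integration across a zero.* At a regular zero, put

$$\Psi_{z,\theta}(Z)=\|y_z(\theta+Z_j/s_j)\|_z^2-2\langle Z,y_z(\theta+Z_j/s_j)\rangle_z,\qquad \Pi_z(Z)=\int_{|\theta|\le A/s_j}\Psi_{z,\theta}(Z)\,d\theta .$$

For every $\lambda>0$,

$$\int_0^\infty\lambda x^2\min\{1,(\lambda x^2)^{-2}\}\,dx=\tfrac43\lambda^{-1/2}.$$

Substituting $x=\theta+Z_j/s_j$ gives, uniformly in $z$,

$$\Pi_z(Z)=\tfrac43\tau_j\big(\lambda_+^{-1/2}+\lambda_-^{-1/2}\big)-2\Big\langle Z,\int_{|x|\le A/s_j}y_z\,dx\Big\rangle_z+O\Big(\frac{(1+|Z|)^3}A\Big). \tag{A.10}$$

To check the error, note that $|y_z(x)|\le C/(1+|x|)$, so the tails of $\|y_z\|_z^2$ contribute $O(1/A)$. The substitution moves the endpoints by $|Z_j|/s_j$. If $|Z_j|\le A/2$, then $|y_z|\le C/A$ on the affected intervals. Otherwise the error is at most $C(1+|Z|)^2\le C(1+|Z|)^3/A$.

*Step 3: part (i).* Up to a set of volume $O(1/n)$, $\mathcal I$ is the disjoint union of the sets $\{\sqrt n|\alpha_j|\le A\}$ for $j\in\mathcal J$. Let $\mu_T$ be $\sqrt n\,du$ on one of them. By the coarea formula and (C.4), its image converges weakly to

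$$\frac{s_j(z)}{|\nabla\alpha_j(z)|}\,d\theta\,dS(z)\quad\text{on }\{z\in\mathcal Z_j,\ |\theta|\le A/s_j(z)\}.$$

Pairs within distance $2l$ have mass $O(\min\{l^{p-1},l^p\sqrt n\})$, which is polynomially small in case (i). Lemma 5 therefore applies to $F_T$, by (A.5) and (A.6). The middle term of (A.10) has mean zero at $Z=N_z$. So the first term of (A.8) converges to the asserted constant plus $O(1/A)$.

By (A.7) and (A.9),

$$\mathbb E\Lambda(g_A)^2\le CB^2(\log n)^2\min\{l^{p-1},l^p\sqrt n\}+o(1)\to0 .$$

Let $A\to\infty$.

*Step 4: the layer when $p=1$ and $\beta<1/3$.* Now $l\sqrt n$ grows polynomially. If $|u_T-z|\le Cn^{-1/2}$, Lemma 1(a) and the Lipschitz property of $k$ give

$$\|Z_T(u_T)-Z_T(z)\|_{L^2}=O\{B/(l\sqrt n)\}\to0 .$$

Change variables from $u$ to $\theta_T(u)$, and use (A.5), (A.6) and bounded convergence in $L^1$. This gives

$$\sqrt n\int_{\mathcal I}F_T\,du=\sum_z\frac{s_j}{|\dot\alpha_j|}\Pi_z(Z_T(z))+o_p(1). \tag{A.11}$$

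For fixed $A$ this is $O_p(1)$. If all zeros are balanced, each $y_z$ is odd. By (A.10), the sum is then $\frac83\sum_z\kappa+O_p(1/A)$, with the last bound uniform in $A$.

*Step 5: the singularity of $g$.* Near a zero $z$, put $\eta=|\alpha_j(u)|/s_j(u)$ and let $\pm$ be the sign of $\alpha_j(u)$. Substitute $t_{m(j)}=\sigma_\circ/\eta^2$, and $t_m=\sigma_m/\eta$ for the other submodels. The minimizers of $G_u$ are bounded in these coordinates. On bounded sets,

$$\eta^2G_u=\Big\|\pm\sigma_\circ v_j(z)+\sum_{m\ne m(j)}\sigma_m\delta_m(z)\Big\|_z^2-2\tau_j\sigma_\circ+O(|u-z|).$$

At the minimum of the leading part, the vector inside the norm is $v_\pm/\lambda_\pm$. By (A.3), $\eta g=v_\pm/\lambda_\pm+O(|u-z|^{1/2})$. Hence

$$g(u)=\frac{g_z^o}{u-z}+\frac{g_z^e}{|u-z|}+O(|u-z|^{-1/2}), \tag{A.12}$$

where

$$g_z^o=\frac{s_j}{2\dot\alpha_j}\Big(\frac{v_+}{\lambda_+}-\frac{v_-}{\lambda_-}\Big),\qquad g_z^e=\frac{s_j}{2|\dot\alpha_j|}\,\bar v .$$

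Fix a small $\varrho>0$. Replace $g_A$ by the function that equals the first two terms of (A.12) on each set

$$\{A/(\sqrt n|\dot\alpha_j(z)|)<|u-z|<\varrho\}$$

and is zero elsewhere. The endpoints of $\mathcal I$ differ from the inner endpoints of these sets by $O(1/n)$. So the change is a function bounded by $C(1+\sum_z|u-z|^{-1/2})$, plus one of $L^1$ norm $O(n^{-1/2})$. By (A.9), it alters $\Lambda$ by $o_p(1)$.

After the replacement, $\phi$ is a sum of disjointly supported pieces

$$\phi(z+la)=g_z^o\,\psi_T^o(a)+g_z^e\,\psi_T^e(a),$$

where, with $\varepsilon=A/(l\sqrt n|\dot\alpha_j(z)|)\to0$,

$$\psi_T^o(a)=\int_{\varepsilon<|t|<\varrho/l}\frac{k(a-t)}t\,dt,\qquad \psi_T^e(a)=\int_{\varepsilon<|t|<\varrho/l}\frac{k(a-t)}{|t|}\,dt .$$

Because $k$ is Lipschitz with compact support,

$$|\psi_T^o(a)|\le\frac C{1+|a|},\qquad \psi_T^e(a)=k(a)\log(Tl^3)+O\Big(\frac1{1+|a|}\Big).$$

Moreover, $\psi_T^o$ converges pointwise to $\pi$ times the Hilbert transform of $k$. That transform is an isometry of $L^2$, so $\int(\psi_T^o)^2\to\pi^2\int k^2$.

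*Step 6: parts (ii) and (iii).* In case (ii), $g_z^e=0$ and $g_z^o=s_jv_j/\dot\alpha_j$. Since $v_j'\Omega v_j=\tau_j^2$, we have $g_z^{o\prime}\Omega g_z^o=\kappa^2$.

For $\zeta_t=n^{-1/2}\phi(U_t)'\xi_t$, dominated convergence gives $T\gamma_0\to\pi^2\sum_z\kappa^2$. Also $T\mathbb E\zeta_0^4=O(1/n)$. For $p=1$, (C.1) bounds the density of $(U_0,U_s)$ on $\mathcal O^2$. Hölder's inequality then gives, for $s\ge1$,

$$T|\gamma_s|\le Cl^{-1}\Big(\int|\phi|^{4/3}\Big)^{3/2}\le Cl^{1/2}.$$

By Lemma 1(b), $\Lambda(g_A)\xrightarrow{d}N(0,\pi^2\sum_z\kappa^2)$ for every $A$. Combine this with (A.8) and (A.11), and let $A\to\infty$. This proves (ii).

In case (iii), apply the same argument to $\phi/\log(Tl^3)$. The limiting variance of $2\Lambda(g_A)/\log(Tl^3)$ is $4\sum_zg_z^{e\prime}\Omega g_z^e=V$. The other terms of (A.8) are $O_p(1)$.

Finally, $\langle v_j,\alpha\rangle_z=0$, while $\langle\delta_m,\alpha\rangle_z=\|\delta_m\|_z^2>0$ for $m\ne m(j)$. So $\langle\bar v,\alpha\rangle_z>0$ unless $v_+=v_j$ and $v_-=-v_j$. Hence $V>0$.

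*The shift in Remark 3.* For $p=1$ and $\beta=1/5$, the proof of Lemma 2(b) holds with $Z_T$ replaced by $Z_T+\mathfrak b$, where

$$\mathfrak b=l_0^{5/2}\big(\tfrac12\ddot\alpha+H^{-1}\dot H\dot\alpha\big)\int t^2k(t)\,dt .$$

This function is Lipschitz. In the balanced case the leading term of (A.10) does not depend on $Z$. The only new term in (A.8) is $-2\int\langle\mathfrak b,g_A\rangle_u\,du$. By (A.12), it converges to the principal value of $-2\int_{\mathcal U}\langle\mathfrak b,g\rangle_u\,du$. □

**Proof of Theorem 3.** Only model $m(j)$ is used, so take $d=|\alpha_j|$. With $\widehat x=\sqrt n\,\widehat\alpha_j/\widehat s_j$,

$$y(u,w_u^\omega)=\widehat x\,\omega(\widehat x)\{v_j+O(T^{-\epsilon})\}.$$

Since $|x\omega(x)|\le C/(1+|x|)$, the bound (A.5) holds.

If $r$ is large and $|\widehat Z|\le\eta_0r$, then $\widehat x=\theta_T\{1+O(\eta)\}$, with $\eta$ as in Lemma 4. Therefore

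$$\widehat x\,\omega(\widehat x)=c_\omega/\theta_T+O(\eta/r+r^{-2}).$$

So the conclusion of Lemma 4 holds with $g=c_\omega s_jv_j/\alpha_j$. This function satisfies (A.12) with $g_z^e=0$ and $g_z^o=c_\omega s_jv_j/\dot\alpha_j$.

In the layer, $\widehat x$ has absolutely continuous limit laws. Hence (A.6) holds with $y_z(x)=x\omega(x)v_j$. This function is odd, and $\int\|y_z\|_z^2dx=\tau_jI_\omega$. These are the only properties of the weights used in the proof of Theorem 2(i) and (ii), which now gives the result. □

**Proof of Theorem 4.** All zeros of $\alpha_q$ are regular and balanced, and $r=\sqrt n|\alpha_q|$. By (A.5), $\mathbb E|F_T|\le C/(1+r)$.

Put $\varepsilon=n^{-1/(2\nu)}$. A neighborhood of a zero of order $\nu'<\nu$ contributes $O_p(n^{-1/(2\nu')}\log n)=o_p(\varepsilon)$ to (A.1). The region away from all zeros contributes $O_p(n^{-1/2})$. Near a zero of order $\nu$, the part with $|u-z|>A\varepsilon$ contributes at most $C\varepsilon A^{1-\nu}$ in absolute mean.

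On $|u-z|\le A\varepsilon$, apply Lemma 5 with $\mu_T=du/\varepsilon$. This is permitted because $l/\varepsilon\le ln^{1/4}\to0$. Here $\theta_T(z+\varepsilon t)\to a_zt^\nu/s_q$.

By (A.6), $y_z(x)=\chi(x)v_q$ with $\chi(x)=x\min(1,x^{-2})$. Gaussian integration by parts gives

$$\mathbb E\Psi_{z,\theta}(N_z)=\tau_q\,\mathbb E\{\chi(\theta+N)^2-2N\chi(\theta+N)\}=\tau_q\,\mathbb ER(\theta+N).$$

Letting $A\to\infty$ and rescaling $t$ gives the limit $K_\nu\Xi$.

It remains to find the sign. With $a=1/\nu$,

$$K_\nu=2a\int_0^\infty R(x)\,\mathbb E|x+N|^{a-1}\,dx .$$

Write $|y|^{a-1}$ as a positive multiple of $\int_0^\infty t^{-(1+a)/2}e^{-ty^2/2}dt$, take the expectation at $y=x+N$, and substitute $w=t/(1+t)$. This shows that $\mathbb E|x+N|^{a-1}$ is a positive multiple of $\mathbb Ee^{-Wx^2/2}$, where $W\sim\mathrm{Beta}((1-a)/2,a/2)$.

We have $\int_0^\infty R\,dx=4/3$ and $\int_0^\infty x^{-2}(1-e^{-wx^2/2})\,dx=\sqrt{\pi w/2}$. Therefore

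$$\begin{aligned}\int_0^\infty R(x)e^{-wx^2/2}dx&=\frac43-3\sqrt{\frac{\pi w}2}+\int_0^1\Big(\frac3{x^2}+2-x^2\Big)\big(1-e^{-wx^2/2}\big)\,dx\\&\le\frac43-3\sqrt{\frac{\pi w}2}+\frac{26}{15}\,w .\end{aligned}$$

For $\nu\ge3$, use $\sqrt W\ge W$ and $\mathbb EW=1-a\ge2/3$. The expectation of the bound is at most

$$\tfrac43-\tfrac23\big(3\sqrt{\pi/2}-\tfrac{26}{15}\big)<-0.01 .$$

For $\nu=2$, we have $\mathbb EW=1/2$ and $\mathbb E\sqrt W=\pi\sqrt{2\pi}/\Gamma(1/4)^2$. The expectation of the bound is

$$\tfrac{11}5-3\pi^2/\Gamma(1/4)^2<-0.05 .$$

Thus $K_\nu<0$ in every case. □

**Proof of Theorem 5.** Let $\operatorname{rms}$ denote the root mean square over $\mathcal N(u)$. Put $\bar d_m=\operatorname{rms}|\alpha_{J_m}|$ and $\bar d=\min_m\bar d_m$.

*Parts (i) and (ii).* We first check that

$$\bar d_m\asymp|\alpha_{J_m}(u)|+b .$$

In (i) this holds because no $\alpha_{J_m}$ vanishes identically. In (ii), $\mathcal N(u)$ contains an orthant of the ball of radius $b$. Taylor's formula and the equivalence of norms on affine functions give

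$$\operatorname{rms}|\alpha_j|\ge C^{-1}\{|\alpha_j(u)|+b|\nabla\alpha_j(u)|\}-Cb^2 .$$

By (C.4), $|\alpha_j|+|\nabla\alpha_j|$ is bounded away from zero, which gives the lower bound. The upper bound follows from Lipschitz continuity.

Since $b\sqrt n$ grows polynomially, (A.2) and Lemma 2 provide $\eta=T^{-\epsilon'}$, with $\epsilon'>0$, such that with probability tending to one

$$\sup_{\mathcal N(u)}|\widehat\delta_m-\delta_m|\le\eta\,\bar d_m\quad\text{for all }u\text{ and }m .$$

Lemma 3 gives $\operatorname{rms}|\sum_mt_m\delta_m|\asymp\sum_mt_m\bar d_m$ for $t\ge0$.

Let $t^*=t^*(u)$ be the least-norm minimizer on $\mathbb R_+^M$ of the average of $G_{u'}$ over $\mathcal N(u)$. Put $\bar t=n\bar w_u$ and $\Delta(\cdot)=\sum_m(\bar t_m-t_m^*)\delta_m(\cdot)$. The comparison in Lemma 4, applied to the averaged criteria, gives

$$\sum_m(\bar t_m+t_m^*)\bar d_m\le C/\bar d,\qquad \operatorname{rms}|\Delta|\le C\sqrt\eta/\bar d .$$

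Here $t^*/n$ is feasible because $nb^2\to\infty$.

The function $\Delta$ is Lipschitz with constant $C/\bar d^{\,2}\le C/(b\bar d)$. Comparing $\Delta(u)$ with its average within distance $b\eta^{1/(p+2)}$ of $u$ yields $|\Delta(u)|\le C\eta^{1/(p+2)}/\bar d$. So the nonrandom function $\bar g(u)=\sum_mt_m^*(u)\delta_m(u)$ satisfies

$$|\bar g|\le C/\bar d,\qquad |\sqrt n\,y(u,\bar w_u)-\bar g(u)|\le C\eta^{1/(p+2)}/\bar d .$$

We have $\int\bar d^{-1}du\le C\log T$ and $\int\bar d^{-2}du\le C/b$. These bounds are immediate in (i) and follow from (A.7) in (ii). By (A.1),

$$n^{3/2}D_T(\bar w)=-2\Lambda(\bar g)+O_p\{1/(b\sqrt n)\}+o_p(1).$$

By (A.9), $\mathbb E\Lambda(\bar g)^2\le CB^2(\log T)\,l^p/b+o(1)\to0$. This proves (i) and (ii).

*Part (iii).* Put $\widehat r_m=\sqrt n\operatorname{rms}|\widehat\alpha_{J_m}|$ and $\bar Z=1+|\widehat Z(u)|+\operatorname{rms}|\widehat Z|$. All moments of $\bar Z$ are bounded. Averaging (A.4), comparing with $w=0$ and using Lemma 3 gives

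$$\sum_m\bar w_{u,m}(1+\widehat r_m)\le C/(1+\min_m\widehat r_m).$$

Under (C.5), $|\alpha_q|$ is comparable to the absolute value of a fixed polynomial, and $|\alpha_{J_m}|\asymp1$ for $m\ge2$. Hence $|\alpha_{J_m}(u)|\le C\bar d_m$. It follows that both $\sqrt n|\alpha_{J_m}(u)|$ and $\sqrt n|\widehat\alpha_{J_m}(u)|$ are at most $C\bar Z(1+\widehat r_m)$. Therefore

$$|y(u,\bar w_u)|\le C\bar Z^2/(1+r).$$

Thus $F_T$ has bounded moments and $\mathbb E|F_T|\le C/(1+r)$, as in the proof of Theorem 4.

Let $z$ have order $\nu$, and let $(u_T,\theta_T(u_T))\to(z,\theta)$. Since $b=o(n^{-1/4})$, we have $\theta_T\to\theta$ uniformly on $\mathcal N(u_T)$. Since $l/b\to0$, Lemma 5 applies to the uniform distribution on $\mathcal N(u_T)$. It shows that the average of $n\widehat\alpha_q^2/s_q^2$ converges in probability to $1+\theta^2$.

The rescaled weights $\sigma_m=\sqrt n\,\bar w_{u_T,m}$, $m\ge2$, are bounded with probability tending to one. Also $v_q$ is orthogonal to every $\delta_m(z)$. So the averaged criterion, less its value at $0$, equals

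$$\tau_q\{(1+\theta^2)w_1^2-2w_1\}+\Big\|\sum_{m\ge2}\sigma_m\delta_m(z)\Big\|_z^2+o_p(1),$$

uniformly for bounded $\sigma$. Hence $\bar w_{u_T,1}\xrightarrow{p}w^*=(1+\theta^2)^{-1}$, and the other submodels contribute $o_p(1)$ to $y$.

The limiting mean of $F_T(u_T)$ is

$$\tau_q\,\mathbb E\{w^{*2}(\theta+N)^2-2w^*N(\theta+N)\}=-\frac{\tau_q}{1+\theta^2}.$$

Apply Lemma 5 and the tail bounds exactly as in the proof of Theorem 4. The result follows from

$$\int_{\mathbb R}\frac{dt}{1+t^{2\nu}}=\frac{\pi}{\nu\sin\{\pi/(2\nu)\}}.$$

□
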